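# Learning Bounds for Generalized Bayesian Posteriors without Kullback–Leibler Support

Claude

*Autonomous unpublished manuscript*

## Abstract

The α-Bayesian posterior raises the likelihood to a power α < 1. It is known to converge whenever the prior has enough mass in Kullback–Leibler neighborhoods of the true distribution. We determine what can happen without this assumption. On the negative side, there is a compact, well-specified model of polynomial entropy on which *every* prior has an inconsistent α-posterior, although a standard posterior converges uniformly. Our main result is that mixing removes the obstruction. For a Dirichlet process mixture with any kernel and any base measure, the α-posterior satisfies a Hellinger oracle inequality under arbitrary independent data, with a rate given by the prior mass of *Hellinger* neighborhoods. No condition on Kullback–Leibler divergences, entropy, tails or likelihood ratios is needed. In particular, this posterior is consistent exactly on the Hellinger support of the prior. It also has the robustness to misspecification for which pseudo-posteriors built from robust tests were introduced.

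## 1 Introduction

Let $\mathcal X$ be a sample space with a σ-finite measure $\lambda$, and let $\pi$ be a prior on probability densities with respect to $\lambda$. Given independent observations $X=(X_1,\dots,X_n)$ and $\alpha\in(0,1]$, the α-Bayesian posterior is

$$\pi^\alpha(dp|X)=\frac{L^\alpha(p)\,\pi(dp)}{\int L^\alpha\,d\pi},\qquad L(p)=\prod_{i=1}^n p(X_i).$$

The choice $\alpha=1$ gives the standard posterior. Suppose that the observations have density $q$, and write $h$ for the Hellinger distance. The standard posterior can be inconsistent even when every Kullback–Leibler (KL) neighborhood of $q$ has positive prior mass [4]. Walker and Hjort [12] observed that a power below one prevents this. Zhang [15] proved a finite-sample bound which implies that, for $\alpha<1$,

$$\mathbf E_X\int h^2(q,p)\,\pi^\alpha(dp|X)\le\frac{-\ln\int e^{-\alpha n\mathbf{KL}(q\|p)}\,\pi(dp)}{2\alpha(1-\alpha)n}.\tag{1}$$

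He concluded that the α-posterior depends only on the local structure of the prior, and is therefore the safer procedure.

The two sides of (1) use different notions of "local". The conclusion is about Hellinger distance, which a small amount of contamination barely changes. The hypothesis is about KL-divergence, which an arbitrarily small amount of contamination can make infinite. Later work on α-posteriors keeps a hypothesis of KL type, centered at a KL projection when the model is misspecified [5, 7, 16]. For mixture priors, verifying KL support is a subject in its own right [13]. Criteria that avoid it place other conditions on likelihood ratios and on covers of the model [9]. To obtain general bounds in terms of Hellinger distance alone, Baraud and Birgé [3] and Baraud [1] gave up the likelihood and built pseudo-posteriors from robust tests.

This paper answers two questions about α-posteriors in the absence of KL support.

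The first is whether tempering is still the safer choice. It is not. Theorem 5.1 gives a well-specified model on which a standard posterior converges uniformly at a polynomial rate, while for every $\alpha<1$ no prior on the model is consistent.

The second is whether KL-divergence can nevertheless be removed from (1) without giving up the likelihood. It can, provided that the prior is allowed to mix. Let $\mu$ be any prior on any family $\{p_\theta:\theta\in\Gamma\}$, and let $\pi$ be the Dirichlet process mixture with base measure $\mu$. We prove that, for every $q$ under which the posterior is defined,

$$\mathbf E_X\int h^2(q,p)\,\pi^\alpha(dp|X)\le C\inf_w\left[\int h^2(q,p_\theta)\,w(d\theta)+\frac{\mathbf{KL}(w\|\mu)+1}{n}\right].\tag{2}$$

The infimum is over distributions on $\Gamma$, and $C$ depends only on $\alpha$ and the concentration parameter. A second bound uses the Hellinger prior mass of $\pi$ itself, which covers nonparametric mixture estimation. Both bounds have exponential tails and allow the observations to have different distributions.

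The proofs rest on one inequality, Lemma 3.1, which holds for all priors. It compares the evidence of a prior with the evidence of the same prior shrunk toward a fixed density. Although either may be arbitrarily small, their ratio can be controlled.

## 2 The Hellinger formulation

Until Section 5 we fix $\alpha\in(0,1)$ and set

$$\beta=\alpha(1-\alpha),\qquad a=\frac\beta4,\qquad t_0=\frac{1-\alpha}9,\qquad A=\frac{640\,\alpha}{\sqrt{1-\alpha}}.$$

We have not tried to optimize constants. Densities are taken to be jointly measurable in the parameter and the observation.

For probability measures $P,P'$, let $h^2(P,P')=\frac12\int(\sqrt{dP}-\sqrt{dP'})^2\in[0,1]$. We identify a density with its measure. The total variation distance satisfies $h^2\le \mathrm{TV}\le\sqrt2\,h$. We often use the triangle inequality in the form $h^2(P,P'')\le2h^2(P,P')+2h^2(P',P'')$.

The observations are independent, and $X_i$ has an arbitrary distribution $Q_i$. The loss of a density $p$ is

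$$S(p)=\sum_{i=1}^nh^2(Q_i,p),$$

which equals $nh^2(q,p)$ in the identically distributed case. Our only assumption is that posteriors are defined: almost surely,

$$0<\int\prod_{i\in O}p^\alpha(X_i)\,\pi(dp)<\infty\qquad\text{for every }O\subset\{1,\dots,n\}.\tag{3}$$

If each $Q_i$ has a density, finiteness is automatic. Indeed, by Jensen's inequality the integral is at most the α-th power of a probability density evaluated at $(X_i)_{i\in O}$. For the priors of Section 4, positivity holds as soon as $\int p_\theta(X_i)\,\mu(d\theta)>0$ for each $i$.

We use the standard convex duality for KL-divergence [6, 15] in two forms. For $g\ge0$ and probability measures $w,\pi$,

$$\int g\,dw\le \mathbf{KL}(w\|\pi)+\ln\int e^{g}d\pi,\qquad -\ln\int e^{-g}d\pi=\inf_w\Big[\int g\,dw+\mathbf{KL}(w\|\pi)\Big].\tag{4}$$

The next proposition bounds a positive and a negative moment of a likelihood ratio. The important feature of (6) is the factor $t$ in front of $h^2(q,p)$.

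**Proposition 2.1** *For any densities $p$ and $q$,*

$$\mathbf E_q(p/q)^\alpha\le\exp\big(-2\beta h^2(q,p)\big).\tag{5}$$

*If $f$ is a density with $q\le8f$, and $g=(1-t)f+tp$ with $0<t\le1/9$, then*

$$\mathbf E_q(q/g)^\alpha\le\exp\big(60\alpha h^2(q,f)+8\alpha t\,h^2(q,p)\big).\tag{6}$$

*Proof.* For $\alpha\le1/2$, the weighted arithmetic–geometric mean inequality gives

$$p^\alpha q^{1-\alpha}\le2\alpha\sqrt{pq}+(1-2\alpha)q=\alpha p+(1-\alpha)q-\alpha(\sqrt p-\sqrt q)^2.$$

The case $\alpha\ge1/2$ is symmetric. Integrating and using $\min(\alpha,1-\alpha)\ge\beta$ proves (5).

For (6), note that $g\ge(1-t)f$ and $g\ge t(p+q)$. On $\{g>0\}$, reading $0/0$ as $0$,

$$\frac{(g-q)^2}{g}\le\frac{2(f-q)^2}{f}+\frac{2t(p-q)^2}{p+q}\le30(\sqrt f-\sqrt q)^2+4t(\sqrt p-\sqrt q)^2,$$

because $2(1+\sqrt8)^2\le30$. The integral of the left side is $\mathbf E_q(q/g)-1$. The claim follows from $\mathbf E_q(q/g)^\alpha\le(\mathbf E_q\,q/g)^\alpha$. $\square$

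The condition $q\le8f$ can always be arranged by setting aside a small part of the sample space.

**Proposition 2.2** *Let $Q$ be a probability measure, $f$ a density, and $\eta=h^2(Q,f)$. There is a set $I$ with $Q(I^c)\le16\eta$ such that either $I$ is empty, or $Q(\cdot|I)$ has a density $q'$ with*

$$q'\le8f,\qquad h^2(Q,q')\le8\eta,\qquad h^2(q',f)\le5\eta.$$

*Proof.* If $\eta\ge1/16$, take $I$ empty. Otherwise write $Q=q\lambda+Q_s$, where $Q_s$ is carried by a λ-null set $N$. Put $I=\{q\le4f\}\setminus N$ and $\gamma=Q(I^c)$.

We have $2\eta=\int(\sqrt q-\sqrt f)^2d\lambda+Q_s(\mathcal X)$, and $(\sqrt q-\sqrt f)^2\ge q/4$ where $q>4f$. Hence $\gamma\le8\eta\le1/2$, and $q'=q\mathbf 1_I/(1-\gamma)\le8f$. Next, $h^2(Q,q')=1-\sqrt{1-\gamma}\le\gamma$. Finally,

$$h^2(q',f)\le1-\int_I\sqrt{qf}\,d\lambda=\eta+\int_{q>4f}\sqrt{qf}\,d\lambda\le\eta+\gamma/2\le5\eta.\qquad\square$$

## 3 Posterior averaging bounds under mixing

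The usual analysis bounds the evidence $\int L^\alpha d\pi$ from below relative to the true likelihood. This is where KL-divergence enters, and in our setting no such bound exists. We instead condition on the observations that cause the difficulty and treat their likelihood as part of the prior. The resulting measure may be arbitrary, but it contributes the same factor to the numerator and the denominator below, and that factor cancels.

**Lemma 3.1** *Let $\pi$ be any prior satisfying (3), $f$ any density, and $0<t\le t_0$. Define*

$$U=\int e^{aS(p)}L^\alpha(p)\,\pi(dp),\qquad V_{f,t}=\int e^{-aS(p)}L^\alpha\big((1-t)f+tp\big)\,\pi(dp).$$

*Then*

$$\mathbf E_X\sqrt{U/V_{f,t}}\le\exp\big(75\,\alpha\,S(f)/\sqrt t\big).$$

*Proof.* Apply Proposition 2.2 to each pair $(Q_i,f)$, obtaining sets $I_i$ and densities $q_i'$. Let $O=\{i:X_i\notin I_i\}$ and $m=|O|$. Write $\mathbf E'$ for expectation conditional on $O$ and $(X_i)_{i\in O}$. Conditionally, the remaining observations are independent with densities $q_i'$. Put

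$$\pi'(dp)=\prod_{i\in O}p^\alpha(X_i)\,\pi(dp),\qquad R(p)=\prod_{i\notin O}\Big(\frac{p(X_i)}{q_i'(X_i)}\Big)^\alpha,\qquad S'(p)=\sum_{i\notin O}h^2(q_i',p).$$

By Proposition 2.2, with $D=m+16S(f)$,

$$S(p)\le2S'(p)+D\quad\text{for all }p,\qquad S'(f)\le5S(f).\tag{7}$$

Define

$$W=\int e^{-\frac32\beta S'}d\pi',\qquad d\rho=W^{-1}e^{-\frac32\beta S'}d\pi'.$$

By (3), $0<W<\infty$. Both $W$ and the probability measure $\rho$ are fixed under the conditioning. Let $U'$ and $V'$ be $U$ and $V_{f,t}$ divided by $\prod_{i\notin O}q_i'(X_i)^\alpha$, so that $U'/V'=U/V_{f,t}$.

For the numerator, (5), (7) and $2a=\beta/2$ give

$$\mathbf E'U'\le e^{aD}\int e^{\frac12\beta S'(p)}\,\mathbf E'R(p)\,\pi'(dp)\le e^{aD}W.\tag{8}$$

For the denominator, write $g_p=(1-t)f+tp$. We use $g_p(X_i)\ge tp(X_i)$ for $i\in O$, and then (7):

$$V'\ge t^{\alpha m}e^{-aD}\int e^{-\frac12\beta S'(p)}R(g_p)\,\pi'(dp)=t^{\alpha m}e^{-aD}\,W\int e^{\beta S'(p)}R(g_p)\,\rho(dp).$$

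Jensen's inequality for $x\mapsto1/x$, followed by (6), yields

$$\mathbf E'\frac1{V'}\le\frac{t^{-\alpha m}e^{aD}}{W}\int e^{-\beta S'(p)+8\alpha tS'(p)+60\alpha S'(f)}\rho(dp)\le\frac{t^{-\alpha m}e^{aD}e^{300\alpha S(f)}}{W},\tag{9}$$

since $8\alpha t\le\beta$. When we combine (8) and (9) by the Cauchy–Schwarz inequality, $W$ cancels. Using $a\le\alpha/4$, we obtain

$$\mathbf E'\sqrt{U'/V'}\le t^{-\alpha m/2}e^{aD+150\alpha S(f)}\le x^me^{154\alpha S(f)},\qquad x=\big(e^{1/4}/\sqrt t\big)^\alpha.$$

It remains to average over $m$, which is a sum of independent indicators with $\mathbf E_Xm\le16S(f)$. Since $0\le x-1\le\alpha e^{1/4}/\sqrt t$,

$$\mathbf E_Xx^m\le\exp\big((x-1)\mathbf E_Xm\big)\le\exp\big(21\alpha S(f)/\sqrt t\big).$$

Finally, $1/\sqrt t\ge3$ implies $154\le52/\sqrt t$. $\square$

Two ideas in this proof come from earlier work. Comparing $p$ with a mixture of $p$ and a good density is a classical device for maximum likelihood over convex models [11]; it is also behind the fact that the maximum likelihood estimator over a convex model is a ρ-estimator [2]. Tilting a prior by the true risk, as in the definition of $\rho$, is the localization technique of [6, 16].

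The lemma becomes a statement about the posterior when the prior contains shrunken copies of itself. Let $\nu$ be a finite measure on pairs $(f,t)$, where $f$ is a density and $t\in(0,1)$. We say that $\pi$ *absorbs* $\nu$ if, for all measurable $\Phi\ge0$,

$$\int\Phi\,d\pi\ge\iint\Phi\big((1-t)f+tp\big)\,e^{-aS(p)}\,\pi(dp)\,\nu(df,dt).\tag{10}$$

In particular, suppose that $(1-t)f+tp$ has law $\pi$ when $(f,t)\sim\nu$ and $p\sim\pi$ are independent. Then (10) holds whatever the $Q_i$ are.

**Theorem 3.1 (Posterior Averaging Bounds under Mixing)** *Suppose that $\pi$ satisfies (3) and absorbs $\nu$, and let*

$$\Delta\ge-\ln\int_{t\le t_0}\exp\big(-150\,\alpha S(f)/\sqrt t\big)\,\nu(df,dt).$$

*Then*

$$\mathbf E_X\Big(\int e^{aS(p)}\,\pi^\alpha(dp|X)\Big)^{1/2}\le e^{\Delta/2}.\tag{11}$$

*Consequently $\mathbf E_X\int S\,d\pi^\alpha(\cdot|X)\le\Delta/a$. Moreover, for each $u>0$, with probability at least $1-e^{-u}$,*

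$$\int S\,d\pi^\alpha(\cdot|X)\le\frac{\Delta+2u}a\qquad\text{and}\qquad\pi^\alpha\Big(S\ge\frac{\Delta+2u+v}{a}\,\Big|\,X\Big)\le e^{-v}\ \text{ for all }v>0.\tag{12}$$

*Proof.* Let $\psi(f,t)=\exp(-150\alpha S(f)/\sqrt t)$ and $B=\int_{t\le t_0}\psi\,d\nu$. We may assume $B>0$. Let $w$ be the probability measure $B^{-1}\psi\mathbf 1(t\le t_0)\,\nu$. Taking $\Phi=L^\alpha$ in (10) gives

$$\int L^\alpha d\pi\ge B\int\frac{V_{f,t}}{\psi(f,t)}\,dw.$$

By convexity of $x\mapsto x^{-1/2}$,

$$\Big(\frac U{\int L^\alpha d\pi}\Big)^{1/2}\le B^{-1/2}\int\sqrt{\psi(f,t)\,U/V_{f,t}}\;dw.$$

Lemma 3.1 says that the last integrand has expectation at most one. This proves (11). The remaining claims follow from the inequalities of Jensen and Markov. $\square$

The exceptional set $O$ in Lemma 3.1 depends on $f$. This causes no difficulty, because the lemma is applied to each $f$ separately before averaging.

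## 4 Convergence bounds for mixture priors

Let $\mu$ be a probability measure on $\Gamma$, and let $c>0$. We describe the Dirichlet process mixture $\mathrm{DP}(c,\mu)$ by its stick-breaking representation [10]. It is the law of

$$p=\sum_{j\ge1}(r_{j-1}-r_j)\,p_{\theta_j},\tag{13}$$

where $r_0=1$, the ratios $r_j/r_{j-1}$ have density $cu^{c-1}$ on $(0,1)$, the $\theta_j$ have law $\mu$, and all these variables are independent. The points $r_1,r_2,\dots$ form a Poisson process on $(0,1)$ with intensity $c\,dr/r$. In this section $C$ denotes constants that depend only on $\alpha$ and $c$.

**Theorem 4.1** *Let $\pi=\mathrm{DP}(c,\mu)$, for any family $\{p_\theta\}$ and any $\mu$. Let $Q_1,\dots,Q_n$ be any distributions for which (3) holds. Then the conclusions of Theorem 3.1 hold with each of the following values of $\Delta$.*

*(a) In terms of the base measure:*

$$\Delta=\inf_w\Big[A\int S(p_\theta)\,w(d\theta)+\mathbf{KL}(w\|\mu)\Big]+\ln\frac1{t_0^c(1-2^{-c})}.$$

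*(b) In terms of the prior itself, for any $\delta\in(0,1]$ and $n\ge2$:*

$$\Delta=\inf_w\Big[2A\int S(p)\,w(dp)+\frac2\delta\,\mathbf{KL}(w\|\pi)\Big]+\frac{Cn^\delta}{\delta^2}.$$

*Proof.* Note that $150\alpha/\sqrt t\le A$ for $t\in[t_0/2,t_0]$.

(a) Splitting off the first term of (13) gives $p=(1-r_1)p_{\theta_1}+r_1\tilde p$, where $\tilde p\sim\pi$ is independent of $(\theta_1,r_1)$. So $\pi$ absorbs the law of $(p_{\theta_1},r_1)$. The event $r_1\in[t_0/2,t_0]$ is independent of $\theta_1$ and has probability $t_0^c(1-2^{-c})$. Now apply Theorem 3.1 and (4).

(b) Take a copy of (13) with break points $r_j'$, and stop at the first index $k+1$ for which $r'_{k+1}\le t_0$. Put

$$t=r'_{k+1},\qquad f=\frac1{1-t}\sum_{j\le k+1}(r'_{j-1}-r'_j)\,p_{\theta_j}.$$

The index is a stopping time, so the normalized remainder has law $\pi$ and is independent of $(f,t)$. Thus $\pi$ absorbs the law $\nu$ of $(f,t)$. For each $k\ge0$, the variables $(r_1',\dots,r_k',t)$ have density

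$$ct^{c-1}\prod_{j\le k}\frac c{r_j'}\qquad\text{on }\ 1>r'_1>\dots>r'_k>t_0\ge t>0.\tag{14}$$

To compare $\nu$ with $\pi$, substitute $r_j'=t_0+(1-t_0)r_j$. Keep only the region where every $r_j>1/n$ and $t\ge t_0(1-1/n)$. The integral of $ct^{c-1}$ over this range of $t$ is at least $t_0^c\min(c,1)/n$. Since $r'_j\le1$ and $1-t_0\ge1/2$,

$$\prod_{j\le k}\frac{c\,dr_j'}{r_j'}\ge e^{-G}\prod_{j\le k}\frac{c\,dr_j}{r_j},\qquad G=\sum_{j\le k}\ln\frac2{r_j}.$$

Under (13), the points $r_j$ that exceed $1/n$ have density $n^{-c}\prod_{j\le k}(c/r_j)$, which is at most $\prod_{j\le k}(c/r_j)$.

Let $p$ be any density of the form (13) whose points above $1/n$ are exactly $r_1,\dots,r_k$ and whose first atoms are $\theta_1,\dots,\theta_{k+1}$. Put

$$f_0=\sum_{j\le k}(r_{j-1}-r_j)p_{\theta_j}+r_kp_{\theta_{k+1}}.$$

Then $\mathrm{TV}(p,f_0)\le r_{k+1}\le1/n$. Also $(1-t)f=(1-t_0)f_0+(t_0-t)p_{\theta_{k+1}}$, so $\mathrm{TV}(f,f_0)\le1/n$. Hence $h^2(f,p)\le2/n$ and $S(f)\le2S(p)+4$. Integrating against (14), we obtain

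$$\int_{t\le t_0}e^{-150\alpha S(f)/\sqrt t}\,d\nu\ge\frac{t_0^c\min(c,1)\,e^{-4A}}{n}\;\mathbf E_\pi\,e^{-2AS(p)-G},\tag{15}$$

where $\mathbf E_\pi$ is expectation under (13) and $G=\sum_{j:r_j>1/n}\ln(2/r_j)$.

The exponential formula for Poisson processes gives

$$\ln\mathbf E_\pi e^{\delta G}=c\int_{1/n}^1\big((2/r)^\delta-1\big)\frac{dr}r\le\frac{2cn^\delta}\delta.$$

Given $w\ll\pi$, tilt the law of the variables in (13) by $(dw/d\pi)(p)$. Both forms of (4) then give

$$-\ln\mathbf E_\pi e^{-2AS-G}\le2A\int S\,dw+\Big(1+\frac1\delta\Big)\mathbf{KL}(w\|\pi)+\frac{2cn^\delta}{\delta^2}.$$

Insert this in (15), use $\ln n\le n^\delta/\delta$, and apply Theorem 3.1. $\square$

Part (a) proves (2). Part (b) gives the following consistency and rate theorem.

**Corollary 4.1** *Let $\pi=\mathrm{DP}(c,\mu)$, and let the observations have a common density $q$. Put $M(\epsilon)=\pi\{p:h^2(q,p)\le\epsilon\}$.*

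*(i) The α-posterior is almost surely defined and satisfies $\int h^2(q,p)\,\pi^\alpha(dp|X)\to0$ if and only if $M(\epsilon)>0$ for all $\epsilon>0$.*

*(ii) Suppose that $\epsilon_n\to0$ and $M(\epsilon_n)\ge e^{-n\epsilon_n}$. If $n\epsilon_n\ge n^\delta$ for some fixed $\delta\in(0,1)$, then $\mathbf E_X\int h^2(q,p)\,\pi^\alpha(dp|X)=O(\epsilon_n)$. Without the last condition, the bound is $O(\epsilon_n\ln n+\ln^2n/n)$.*

*Proof.* If $M(\epsilon)=0$, the posterior gives this ball no mass, so the condition in (i) is necessary.

Suppose now that $M(\epsilon)>0$ for all $\epsilon$. Almost every $p$ under $\pi$ gives mass zero to $\{x:\int p_\theta(x)\mu(d\theta)=0\}$. Hence so does $q$, and (3) holds. In Theorem 4.1(b), let $w$ be $\pi$ conditioned on $h^2(q,p)\le\epsilon$. This gives

$$\Delta\le2An\epsilon+\frac2\delta\ln\frac1{M(\epsilon)}+\frac{Cn^\delta}{\delta^2}.$$

Taking $\delta=1/2$ and $\epsilon$ arbitrarily small shows that $\Delta=o(n)$. Then (12) with $u=2\ln n$ and the Borel–Cantelli lemma prove (i). For (ii), take $\epsilon=\epsilon_n$, with the given $\delta$ or with $\delta=1/\ln n$. $\square$

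As an example, let $p_\theta=N(\theta,1)$ and $\mu=N(0,1)$, and let $q$ be $N(0,1)$ contaminated by a fraction $\eta>0$ of Cauchy observations. Under the Dirichlet mixture, $\int e^{x^2/5}p(x)\,dx$ has finite expectation. Since $q$ has infinite second moment, (4) shows that $\mathbf{KL}(q\|p)=\infty$ for almost every $p$. So (1) says nothing, however small $\eta$ is. Inequality (2) gives $O(\eta+\ln n/n)$, uniformly over all contaminating densities.

The factor $\ln n$ in this example is the usual cost of bounds based on absolute prior mass. The weight $e^{-aS(p)}$ in (10) lets us remove it, using a prior that depends on $n$. Define a Markov chain of densities by

$$p^{(0)}=\int p_\theta\,\mu(d\theta),\qquad p^{(k+1)}=(1-t_0)\,p_\theta+t_0\,p^{(k)},\quad\theta\sim K(\cdot|p^{(k)}),$$

where $K(d\theta|p)\propto\exp\big(-\tfrac a3\,nh^2(p,p_\theta)\big)\,\mu(d\theta)$. Let $\pi$ be the law of $p^{(k)}$ when $k\ge0$ is chosen with probability $2^{-k-1}$.

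**Theorem 4.2** *For this prior, under (3), the conclusions of Theorem 3.1 hold with*

$$\Delta=\ln\frac{2\int e^{-aS(p_\theta)/6}\,\mu(d\theta)}{\int e^{-AS(p_\theta)}\,\mu(d\theta)}.$$

*In particular, let $p_*$ be a density, let $d\ge1$, and put $B_j=\{\theta:h^2(p_*,p_\theta)\le2^jd/n\}$. If $0<\mu(B_j)\le e^{jd}\mu(B_0)$ for all $j\ge0$, then*

$$\mathbf E_X\int S\,d\pi^\alpha(\cdot|X)\le C\,\big(S(p_*)+d\big).$$

*Proof.* The prior dominates one half of its own image under one step of the chain. The triangle inequality gives

$$\tfrac12S(p_\theta)-S(p)\le nh^2(p,p_\theta)\le2S(p)+2S(p_\theta).$$

Applying these bounds to the denominator and the numerator of $K$, we get

$$K(d\theta|p)\ge e^{-aS(p)}\,\frac{e^{-2aS(p_\theta)/3}\,\mu(d\theta)}{\int e^{-aS(p_{\theta'})/6}\,\mu(d\theta')}.$$

So $\pi$ absorbs one half of the measure given by the last fraction, with $f=p_\theta$ and $t=t_0$. Since $2a/3+150\alpha/\sqrt{t_0}\le A$, the first claim follows from Theorem 3.1.

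For the second claim, $S(p_\theta)\le2S(p_*)+2d$ on $B_0$, and $S(p_\theta)\ge2^{j-2}d-S(p_*)$ on $B_j\setminus B_{j-1}$. Therefore

$$e^\Delta\le2\,e^{(2A+a/6)S(p_*)+2Ad}\Big(1+\sum_{j\ge1}e^{d(j-a2^j/24)}\Big).$$

Because $d\ge1$, the last factor is at most $\big(1+\sum_je^{j-a2^j/24}\big)^d$. $\square$

The prior mass term in (2) also has a converse. In models where KL-divergence and squared Hellinger distance are comparable, every polynomial nonparametric rate that an estimator can attain is a prior mass rate. The argument is the predictive coding argument familiar from [14].

**Proposition 4.1** *Suppose that $\mathbf{KL}(p_\theta\|p_{\theta'})\le Bh^2(p_\theta,p_{\theta'})$ on $\Gamma$. Let $\hat\theta_k:\mathcal X^k\to\Gamma$, $k\ge0$, be any estimators, and put*

$$\bar r_n(\theta)=\frac1n\sum_{k<n}\mathbf E_{p_\theta}h^2(p_\theta,p_{\hat\theta_k}).$$

*There is a single $\mu$ such that, for $\pi=\mathrm{DP}(c,\mu)$, all $n$, and all $q$ satisfying (3),*

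$$\mathbf E_X\int h^2(q,p)\,\pi^\alpha(dp|X)\le C\inf_{\theta\in\Gamma}\Big[h^2(q,p_\theta)+(1+B)\,\bar r_n(\theta)+\frac{\ln(n+1)}n\Big].$$

*Proof.* Let $m_n(x)=\prod_{k<n}p_{\hat\theta_k(x_1,\dots,x_k)}(x_{k+1})$. By the chain rule, $\mathbf{KL}(p_\theta^{\otimes n}\|m_n)\le Bn\bar r_n(\theta)$. Choose $k$ uniformly from $\{0,\dots,n-1\}$, and let $\mu_n$ and $w$ be the laws of $\hat\theta_k$ under $m_n$ and $p_\theta^{\otimes n}$ respectively. Put $\mu=\sum_n\mu_n/(n(n+1))$.

The data processing inequality gives $\mathbf{KL}(w\|\mu)\le Bn\bar r_n(\theta)+\ln(n(n+1))$. Also $\int h^2(q,p_{\theta'})\,w(d\theta')\le2h^2(q,p_\theta)+2\bar r_n(\theta)$. Now apply (2). $\square$

We close this section by comparing these results with earlier ones. For Dirichlet mixtures, Corollary 4.1 is the α < 1 part of Theorem 4.1 of [15] with Hellinger balls in place of KL balls, and with no loss at polynomial nonparametric rates. Its consistency condition is necessary as well as sufficient.

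Under misspecification, the results of [5, 7, 8] describe concentration around a KL projection. They need prior mass in KL-type neighborhoods of that projection, and the projection depends on the contaminating distribution. Inequality (2) needs mass only near some density that is close to $q$ in Hellinger distance.

Hellinger bounds of the kind in (2) and Theorem 4.2 are known for the pseudo-posteriors of [1, 3]. Those replace the log-likelihood by a statistic that tests each candidate against the others. What is new here is that the likelihood itself attains such bounds. In Theorem 4.1 it does so with a standard prior that does not depend on $n$, so the posterior can be updated one observation at a time. Any fixed $\alpha<1$ works for every data distribution.

## 5 Lower bounds without mixing or without tempering

We first show that the prior must be allowed to leave the model. This is so even when the model is compact and well specified, and has a prior with large Hellinger mass around each of its points.

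**Theorem 5.1** *There is a Hellinger-compact family $\{p_\theta:\theta\in\Gamma\}$ of strictly positive densities on a countable set, and a prior $\mu$ on $\Gamma$, with the following properties.*

*(a) For an absolute constant $C$, all $\theta$ and all $\epsilon\in(0,1)$, we have $\mu\{\theta':h^2(p_\theta,p_{\theta'})\le\epsilon\}\ge\exp(-C\epsilon^{-19})$.*

*(b) The standard posterior of $\mu$ satisfies $\sup_\theta\mathbf E_{p_\theta}\int h^2(p_\theta,p_{\theta'})\,\mu^1(d\theta'|X)=O(n^{-1/8})$.*

*(c) For every $\alpha\in(0,1)$ and every prior $\pi$ on $\Gamma$, there is $\theta\in\Gamma$ such that, almost surely under $p_\theta$,*

$$\pi^\alpha\big(h^2(p_\theta,p_{\theta'})\le1/2\,\big|\,X\big)\to0.$$

*If the prior and the exponent vary with $n$, with $1/n\le\alpha_n\le1-1/n$, then (c) holds along a subsequence.*

*Proof.* For $j\ge1$ let

$$K_j=128^j,\qquad\gamma_j=16^{-j},\qquad L_j=2^{4096^j}.$$

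An observation is a quadruple $(j,k,s,z)$ with $1\le k\le K_j$, $s\in\{0,1\}$ and $1\le z\le L_j$. We call $j$ its *level* and $(j,k)$ its *cell*. A parameter is $\theta=(\sigma,b)$, where $\sigma\in\{0,1\}$ and $b$ assigns to each cell a value $b_{jk}\in\{1,\dots,L_j\}$.

Under every $\theta$, the cell $(j,k)$ has probability $256^{-j}$, so level $j$ has probability $2^{-j}$. Given the cell:

- each pair $(s,z)$ with $s\ne\sigma$ has probability $\gamma_j/L_j$;
- each pair $(\sigma,z)$ with $z\ne b_{jk}$ has probability $\gamma_j/L_j^2$;
- the pair $(\sigma,b_{jk})$ has the remaining probability, which is at least $1-2\gamma_j$.

We call an observation of the last kind *clean*. Let $\mu$ make $\sigma$ and all the $b_{jk}$ independent and uniform.

We have

$$\mathrm{TV}(p_\theta,p_{\theta'})\le\mathbf 1(\sigma\ne\sigma')+\sum_{j,k}256^{-j}\,\mathbf 1(b_{jk}\ne b'_{jk}).\tag{16}$$

So the family is a continuous image of a product of finite sets, and is compact. The event $s\ne\sigma$ has probability $\sum_j32^{-j}=1/31$. Hence $\sigma\ne\sigma'$ implies $h^2(p_\theta,p_{\theta'})\ge1-2\sqrt{30}/31>1/2$.

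(a) Let $J=\lceil\log_2(1/\epsilon)\rceil$. By (16), it suffices that $\theta'$ agree with $\theta$ in $\sigma$ and at all levels up to $J$. This has $\mu$-probability $2^{-1-\sum_{j\le J}2^{19j}}$.

(b) Estimate $\sigma$ by the most frequent $s$, and $b_{jk}$ by the most frequent $z$ in the cell. Consider independent votes $\xi_i\in\{-1,0,1\}$ that are nonzero with probability $v$ and, when nonzero, equal $1$ with probability at least $3/4$. Then

$$\mathbf P\Big(\sum_i\xi_i\le0\Big)\le\prod_i\mathbf E\,3^{-\xi_i/2}\le\big(1-v(1-\sqrt3/2)\big)^n\le e^{-nv/8}.$$

By (16), the expected total variation error of the estimator is therefore at most

$$e^{-n/8}+\sum_j2^{-j}\exp(-n\,256^{-j}/8)=O(n^{-1/8}).$$

If $\theta\sim\mu$, a posterior draw $\theta'$ has the same conditional law as $\theta$ given $X$. By the triangle inequality, $\mathbf E\,\mathrm{TV}(p_\theta,p_{\theta'})$ is at most twice this bound.

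Flipping $s$ and shifting $z$ cyclically in each cell generate a group that acts transitively on $\Gamma$ and preserves both $\mu$ and total variation. So the risk of a posterior draw is the same for every $\theta$, and equals its $\mu$-average. Since $h^2\le\mathrm{TV}$, this proves (b).

(c) Choose $\sigma$ such that $\pi(\sigma'=\sigma)\le1/2$. Draw $b$ uniformly, and draw the data from $p_{(\sigma,b)}$. At sample size $n$, call an observation *high* if $16^j>n$, and *low* otherwise. Let $E_n$ be the event that all high observations are clean and lie in distinct cells, and that at least one observation has $4^j\ge n$.

Almost surely $E_n$ holds for all large $n$. To see this, consider the first $16^j$ observations. The probability that one of level $j$ is not clean is at most $16^j2^{-j}\cdot2\gamma_j=2\cdot2^{-j}$. The probability that two of level $j$ share a cell is at most $256^jK_j256^{-2j}=2^{-j}$. Also, the probability that none of the first $n$ observations has $4^j\ge n$ is at most $e^{-\sqrt n}$. All three bounds are summable, so the Borel–Cantelli lemma applies.

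Now condition on the cells, on which observations are clean, and on the low observations. On $E_n$, the values $z$ of the high observations are independent and uniform. We bound the posterior odds of $\sigma'=\sigma$ against $\sigma'\ne\sigma$, assuming $1/n\le\alpha\le1-1/n$. The cell probabilities cancel from these odds.

A high observation contributes exactly $(\gamma_j/L_j)^\alpha$ to the tempered likelihood of every $\theta'$ with $\sigma'\ne\sigma$. For any fixed $\theta'$ with $\sigma'=\sigma$, its expected contribution is at most $L_j^{-1}+L_j^{-2\alpha}$. The ratio of the two is at most

$$16^j\big(L_j^{\alpha-1}+L_j^{-\alpha}\big)\le2^{\,4j+1-4096^j/n}\le2^{-4096^j/(2n)},$$

where we used $4096^j/n>256^j\ge2(4j+1)$. This is at most one for every high observation, and at most $2^{-n^5/2}$ when $4^j\ge n$.

A low observation has $\log_2L_j\le n^3$, and its contribution lies in $[L_j^{-3},1]$ for every $\theta'$. Together, the low observations change the odds by a factor of at most $2^{3n^4}$.

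The denominator of the odds is thus bounded below by a quantity fixed under the conditioning, and the expected numerator is bounded by independence and Fubini's theorem. The prior odds are at most one, so

$$\mathbf E\big[\mathbf 1_{E_n}\,\pi^\alpha(\sigma'=\sigma|X)\big]\le2^{\,3n^4-n^5/2}.$$

This is summable, so $\pi^\alpha(\sigma'=\sigma|X)\to0$ almost surely. By Fubini's theorem the same holds for almost every fixed $b$, which proves (c).

For varying $\pi_n$ and $\alpha_n$, choose $\sigma$ such that $\pi_n(\sigma'=\sigma)\le1/2$ for infinitely many $n$, and apply the same bound to those $n$. $\square$

On this model, part (a) and inequality (2) show that the α-posterior of $\mathrm{DP}(c,\mu)$ has squared Hellinger risk $O(n^{-1/20})$, uniformly in $\theta$. Mixing therefore achieves what no choice of prior on $\Gamma$ can.

Conversely, mixing without tempering is not enough. The mechanism is that of the example in [4].

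**Proposition 5.1** *For every $n$ and $c$, there are a finite family, a member $q$ of it, and a base measure with $\mu(\{q\})=1/2$, such that the standard posterior of $\mathrm{DP}(c,\mu)$ satisfies*

$$\mathbf E_X\int h^2(q,p)\,\pi^1(dp|X)\ge2^{-c-7}.$$

*Proof.* Let $q$ be uniform on pairs $(k,z)\in\{1,\dots,n^2\}\times\{1,\dots,4\}$. For $b\in\{1,\dots,4\}^{n^2}$, let $p_b/q=4\cdot\mathbf 1(z=b_k)$. Let $\mu$ put half of its mass on $q$ and spread the rest uniformly over the $p_b$.

With probability at least $1/2$, the observed values of $k$ are distinct. In that case the likelihood ratio $\prod_i(p_b/q)(X_i)$ over any subset of the data has average one over $b$. Condition on the weights in (13) and on which atoms equal $q$. Expanding the product shows that $L(p)/L(q)$ has conditional prior mean one. So the posterior law of these variables equals their prior law.

Hence, with posterior probability $2^{-c-1}$, the first atom is some $p_b$ and has weight at least $1/2$. For such $p$ we have $\mathrm{TV}(q,p)\ge1/4$, and so $h^2(q,p)\ge1/32$. $\square$

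## 6 Conclusion

Classical posterior convergence theorems need two things beyond prior mass near the truth: a global complexity condition, and the use of KL-divergence to measure nearness. Tempering was known to remove the first. We have shown that tempering alone does not remove the second, and that it can make every prior inconsistent on a model that the standard posterior learns. Tempering combined with Dirichlet mixing removes both, for every kernel, every base measure and every independent data distribution under which the posterior is defined.

The results have limits. The posterior is a distribution on mixtures, not on the original parameter. The constants are large. Contamination must be independent across observations, so an adversary who sees the clean data is not covered. We do not know whether the logarithmic factor in Corollary 4.1(ii) is needed at nearly parametric rates, or whether some tempered posterior can match every estimator without the comparability assumption of Proposition 4.1.

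## References

[1] Y. Baraud. From robust tests to Bayes-like posterior distributions. *Probab. Theory Related Fields*, 188:159–234, 2024.

[2] Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *Ann. Statist.*, 46(6B):3767–3804, 2018.

[3] Y. Baraud and L. Birgé. Robust Bayes-like estimation: rho-Bayes estimation. *Ann. Statist.*, 48(6):3699–3720, 2020.

[4] A. Barron, M. J. Schervish, and L. Wasserman. The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, 27(2):536–561, 1999.

[5] A. Bhattacharya, D. Pati, and Y. Yang. Bayesian fractional posteriors. *Ann. Statist.*, 47(1):39–66, 2019.

[6] O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS Lecture Notes–Monograph Series 56, 2007.

[7] P. D. Grünwald and N. A. Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *JMLR*, 21(56):1–80, 2020.

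[8] B. J. K. Kleijn and A. W. van der Vaart. Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.*, 34(2):837–877, 2006.

[9] B. J. K. Kleijn and Y. Y. Zhao. Criteria for posterior consistency. arXiv:1308.1263, 2013.

[10] J. Sethuraman. A constructive definition of Dirichlet priors. *Statist. Sinica*, 4(2):639–650, 1994.

[11] S. van de Geer. Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.*, 21(1):14–44, 1993.

[12] S. Walker and N. L. Hjort. On Bayesian consistency. *J. R. Stat. Soc. Ser. B*, 63(4):811–821, 2001.

[13] Y. Wu and S. Ghosal. Kullback Leibler property of kernel mixture priors in Bayesian density estimation. *Electron. J. Stat.*, 2:298–331, 2008.

[14] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27(5):1564–1599, 1999.

[15] T. Zhang. Learning bounds for a generalized family of Bayesian posterior distributions. In *Advances in Neural Information Processing Systems 16*, 2003.

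[16] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 34(5):2180–2210, 2006.
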